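# Covert Forrelation and Simon's Problem: A Short Proof by Spot-Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Caro, Karchmer, and Mutreja showed that Forrelation and Simon's problem can be solved efficiently from public quantum queries and private classical queries. Their learner is sound against every adversary, and it detects i.i.d. ancilla-free eavesdroppers that extract information with inverse-polynomial probability per query. We give a short, self-contained proof of this theorem. A two-query test replaces shadow overlap estimation, and a union bound replaces the de Finetti-based reduction. Our covertness guarantee still requires the eavesdropper to have no quantum memory, but it does not require i.i.d. behavior.

**Motivation.** Forrelation [1] and Simon's problem [2] need exponentially many classical queries but only a few quantum ones. Suppose a learner can make classical queries in private but must send its quantum queries over a public line. Covert verifiable learning, introduced in [3] and brought to quantum oracles in [4], asks for two guarantees in this situation:

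1. **Verifiability:** Tampering with the line should not lead the learner to a wrong answer.
2. **Covertness:** Listening on the line should not reveal the unknown function without the learner noticing.

Anand, Caro, Karchmer, and Mutreja [4] achieve both. Covertness is proved against i.i.d. ancilla-free adversaries, and they show that some restriction on the adversary is necessary. This result is Theorem 2 of their extended abstract and the subject of Section 5 of their full version. Its proof rests on two substantial tools: shadow overlap certification [5], and a de Finetti-based reduction from correlated to independent copies [6]. This suggests the following question:

*Can covert verifiable quantum advantage be proved from first principles?*

We show that it can. Besides the inequalities of Chebyshev and Hoeffding, we use only two standard facts about the trace distance $D$. It does not increase under channels, and $D(\rho,|\Psi\rangle\langle\Psi|)^2\le 1-\langle\Psi|\rho|\Psi\rangle$ for every state $\rho$ and unit vector $|\Psi\rangle$ [7]. We do not revisit the separate results of [4] on classical transcripts.

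**Public Quantum Queries, Private Classical Queries, and the Main Theorem.** For $h:\{0,1\}^k\to\{0,1\}$ and $d=2^k$, write

$$U_h|x\rangle=(-1)^{h(x)}|x\rangle,\qquad |\psi_h\rangle=U_h|+\rangle^{\otimes k}.$$

The learner can evaluate $h$ privately on classical inputs. In each *round*, it sends a $k$-qubit register $Q$ to the public oracle $U_h$ and receives it back. The adversary may act on $Q$ in both directions. It has no access to the learner's other registers, coins, private queries, or output.

An *arbitrary* adversary may know $h$, hold unlimited quantum memory, and bypass the oracle. An *ancilla-free* adversary has no qubits of its own. It applies unitaries to $Q$ and measures qubits of $Q$, and it may choose these operations adaptively, using randomness and an unlimited classical record. It is *i.i.d.* if it follows the same strategy independently in every round.

Both problems fit this model with $k=2n$.

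- **Forrelation.** For $f,g:\{0,1\}^n\to\{0,1\}$, let $\Phi=2^{-3n/2}\sum_{x,y}(-1)^{f(x)+x\cdot y+g(y)}$. The task is to decide whether $|\Phi|\le 1/100$ or $\Phi\ge 3/5$, promised that one holds. Set $h(x,y)=f(x)\oplus g(y)$. A query to $h$ is one query to each of $f$ and $g$, made side by side.
- **Simon's problem.** We are promised that $f:\{0,1\}^n\to\{0,1\}^n$ satisfies $f(x)=f(x')$ exactly when $x\oplus x'\in\{0,s\}$. The task is to find $s$, which in particular decides whether $s=0$. Set $h(x,y)=y\cdot f(x)$. Conjugating the oracle $|x,y\rangle\mapsto|x,y\oplus f(x)\rangle$ by Hadamard gates on $y$ gives $U_h$. Conjugating the adversary's operations in the same way does not change its type.

**Theorem 1:** *Let $\ell\ge1$ be an integer and let $\lambda\in(0,1]$. There are learners for Forrelation and Simon's problem that make $\mathcal O(\ell/\lambda)$ and $\mathcal O(\ell(n+1/\lambda))$ queries, respectively, run in time $\mathrm{poly}(n,\ell,1/\lambda)$, and satisfy the following on every instance:*

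1. **Completeness:** *If the line is undisturbed, the learner accepts with the correct answer with probability at least $1-2^{-\ell}$.*
2. **Soundness:** *Against an arbitrary adversary, the learner accepts with a wrong answer with probability at most $2^{-\ell}$.*
3. **Covertness:** *An ancilla-free adversary learns nothing about $h$ in a round unless it measures a qubit before the oracle acts. If in every round, given its past, it does so with probability at least $\lambda$, then the learner aborts with probability at least $1-2^{-\ell}$.*

By item 3, an ancilla-free adversary that extracts information with probability $\lambda$ per round must measure early with at least that probability, and is therefore caught. Taking $\ell=n$ and $\lambda=1/\mathrm{poly}(n)$ gives Theorem 2 of [4], without the i.i.d. assumption. As in [4], the learner is given the threshold $\lambda$. One could also measure extracted information by a distinguishing advantage, and Corollary 1 below covers that reading.

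Our learner entangles every query with a private register, so that eavesdropping costs fidelity. This idea and the reduction to phase states come from [4]. The simplification lies in what happens to the responses. Once a response is back, the learner tosses a biased coin and either tests it or keeps it. A bad response is much more likely to be caught than kept, and there can be only one *first* failed test. These two observations give soundness against all correlated attacks.

The ingredients have precedents. Our test averages over the stabilizer group of $|\psi_h\rangle$, as Pallister, Linden, and Montanaro [8] do for stabilizer states. The generators of this group were used to verify hypergraph states in [9], and the measurement we use is that of the hidden matching problem [10]. Testing or keeping each copy at random is known as spot-checking; see [11, 12] for general treatments by martingale methods.

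The closest work on completeness and soundness is by Ducharme [13], who verifies both problems with a much smaller quantum verifier. His test compares inputs that differ in one bit and has spectral gap $1/n$, and he handles correlated copies with a theorem of Zhu and Hayashi [14]. His prover holds the oracle, so hiding the function is not a goal there. The proof below needs neither a spectral gap computation nor an external verification theorem.

**Phase State Certification With Two Queries.** Let $R$ and $Q$ be $k$-qubit registers, and let $P$ be the projector onto the *ideal pair* $|\psi_h\rangle_R|0^k\rangle_Q$. The **test** has two steps:

1. Measure $Q$ in the computational basis, and fail unless the outcome is $0^k$.
2. Draw $a\in\{0,1\}^k$ uniformly. If $a=0$, pass. Otherwise, measure $R$ in the basis $(|x\rangle\pm|x\oplus a\rangle)/\sqrt2$, indexed by the sets $\{x,x\oplus a\}$ and a sign. Privately query $h(x)$ and $h(x\oplus a)$, and pass exactly when the observed sign is $(-1)^{h(x)+h(x\oplus a)}$.

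The second measurement takes $\mathcal O(k)$ gates. Choose $i$ with $a_i=1$, apply a CNOT from qubit $i$ to every other qubit $j$ with $a_j=1$, apply a Hadamard gate to qubit $i$, and measure all qubits.

**Lemma 1:** *The ideal pair always passes the test. Any state $\rho$ fails it with probability at least $\frac12\operatorname{tr}[(I-P)\rho]$.*

*Proof.* Let $X^a|x\rangle=|x\oplus a\rangle$. The operator $U_hX^aU_h$ sends $|x\rangle$ to $(-1)^{h(x)+h(x\oplus a)}|x\oplus a\rangle$. For fixed $a$, step 2 therefore passes exactly on the $+1$ eigenspace of this operator, whose projector is $(I+U_hX^aU_h)/2$. Since $\mathbb E_a X^a=|+\rangle\langle+|^{\otimes k}$, the whole test passes with probability $\operatorname{tr}[\Omega\rho]$, where

$$\Omega=\frac{I+|\psi_h\rangle\langle\psi_h|}{2}\otimes|0^k\rangle\langle0^k|.$$

This operator satisfies $P\le\Omega\le(I+P)/2$, which gives both claims. ∎

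**Verifiable Quantum Data Against Arbitrary Adversaries.** Fix $p\in(0,1)$ and an integer $T$. A **run** consists of $T$ rounds of the following form:

1. Prepare $d^{-1/2}\sum_x|x\rangle_R|x\rangle_Q$ on fresh registers, and send $Q$ to the public oracle. When it returns, apply $|x\rangle_R|y\rangle_Q\mapsto|x\rangle_R|y\oplus x\rangle_Q$.
2. Toss a private coin. With probability $p$, keep the pair $RQ$. Otherwise, test it.

The run *passes* if no test fails. All $T$ rounds are carried out even after a failure. Without an adversary, step 1 produces the ideal pair, so the run always passes.

Let $\rho_S$ be the subnormalized state of the kept pairs on the event that the run passes and $S$ is the set of kept rounds. Let $P_S=P^{\otimes |S|}$.

**Lemma 2:** *For an arbitrary adversary, starting in an arbitrary state,*

$$\sum_S\operatorname{tr}[(I-P_S)\rho_S]\le\frac{2p}{1-p}.$$

*Proof.* Let $\rho^{(t)}$ be the subnormalized state of the $t$-th pair after step 1, on the event that no earlier test of the run has failed. Put $e_t=\operatorname{tr}[(I-P)\rho^{(t)}]$. The coin of round $t$ has not yet been tossed, so Lemma 1 shows that the first failure occurs in round $t$ with probability at least $(1-p)e_t/2$. These events are disjoint, and hence

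$$\sum_t e_t\le\frac{2}{1-p}.$$

Now imagine measuring every kept pair with $\{P,I-P\}$ at the end of the run. The sum in the lemma is the probability that the run passes and some kept pair gives $I-P$. Nobody touches pair $t$ after it is kept, so its measurement may equally be made at that moment. The probability that no earlier test has failed, pair $t$ is kept, and it gives $I-P$ is then $pe_t$. A union bound over $t$ finishes the proof. ∎

**Covertness Against Adversaries Without Quantum Memory.** It is no harder to treat a larger class than the ancilla-free one. A *classical-memory* adversary may apply any quantum instrument to $Q$, including weak measurements, but it stores only classical data while the oracle acts and between rounds. Its *view* of a round is everything it records during that round.

**Lemma 3:** *Fix a round and the adversary's record at its start. Let $\rho$ be the state of the pair after step 1, and let $\varepsilon=\operatorname{tr}[(I-P)\rho]$.*

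- *(a) If an ancilla-free adversary does not measure before the oracle acts, its view is independent of $h$. If it does so with probability at least $\lambda$, then $\varepsilon\ge\lambda/4$.*
- *(b) If the views of a classical-memory adversary under some two functions are at distance at least $\sqrt\lambda$, then $\varepsilon\ge\lambda/4$.*

*Proof.* Describe the action before the oracle by Kraus operators $K_j$ on $Q$. We may let the adversary record $j$, since this only refines its view and does not affect the learner. The distribution $(q_j)$ of $j$ is independent of $h$.

Given $j$, the state of $RQ$ is pure. Its marginals $\tau_j$ on $R$ and $\sigma_j=K_jK_j^\dagger/(dq_j)$ on $Q$ therefore have the same spectrum, so we may define

$$\Delta_j=D(\tau_j,I/d)=D(\sigma_j,I/d).$$

The oracle and the adversary's remaining operations act as a channel on $Q$ alone. Hence the state $\rho_j$ of $RQ$ when $Q$ returns still has marginal $\tau_j$ on $R$. The undisturbed state $|\Psi\rangle=d^{-1/2}\sum_x(-1)^{h(x)}|x\rangle|x\rangle$ has marginal $I/d$. Thus

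$$\Delta_j^2\le D(\rho_j,|\Psi\rangle\langle\Psi|)^2\le1-\langle\Psi|\rho_j|\Psi\rangle.$$

The unitary that ends step 1 maps $|\Psi\rangle$ to the ideal pair, so averaging over $j$ gives

$$\varepsilon\ge\sum_jq_j\Delta_j^2.\tag{1}$$

(a) On a branch without a measurement, $K_j$ is a multiple of a unitary, so $\sigma_j=I/d$. The oracle leaves this state unchanged whatever $h$ is, which proves the first claim. On a branch with a measurement, $K_j$ has a factor of rank $d/2$. Then $\sigma_j$ has rank at most $d/2$, and so $\Delta_j\ge1/2$. Now apply (1).

(b) The view is obtained by processing the state $\sum_jq_j|j\rangle\langle j|\otimes U_h\sigma_jU_h$. For every $h$, this state is at distance $\sum_jq_j\Delta_j$ from the fixed state $\sum_jq_j|j\rangle\langle j|\otimes I/d$. The triangle inequality gives $\sum_jq_j\Delta_j\ge\sqrt\lambda/2$. Now apply (1) and Jensen's inequality. ∎

**Covert Verifiable Forrelation and Simon's Algorithm.** We first recall that each problem can be solved efficiently, with error at most $1/64$, from $m$ perfect copies of $|\psi_h\rangle$.

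- **Forrelation, $m=300$.** Here $|\psi_h\rangle=|\psi_f\rangle|\psi_g\rangle$ and $\Phi=\langle\psi_g|H^{\otimes n}|\psi_f\rangle$. A swap test between $H^{\otimes n}|\psi_f\rangle$ and $|\psi_g\rangle$ accepts with probability $(1+\Phi^2)/2$, which is either below $0.501$ or at least $0.68$. Compare the observed frequency with $0.59$. By Hoeffding's inequality, the error is at most $e^{-2m(0.089)^2}<1/64$.
- **Simon's problem, $m=n+6$.** Hadamard gates on $y$ turn $|\psi_h\rangle$ into $2^{-n/2}\sum_x|x,f(x)\rangle$. As in [2], measuring $x$ in the Hadamard basis gives a uniformly random $z$ with $z\cdot s=0$. Each $v\notin\{0,s\}$ is orthogonal to all $m$ samples with probability $2^{-m}$. Gaussian elimination therefore recovers $\{0,s\}$ except with probability $2^{n-m}=1/64$.

*Proof of Theorem 1.* Set

$$p=1/512,\qquad T=512(2m+256)+\lceil9/\lambda\rceil.$$

The learner performs $\ell$ runs. After each run, it applies the solver above to the $R$ registers of the first $m$ kept pairs, or records a default answer if fewer were kept. At the end, it aborts if any test has failed. Otherwise, it accepts and outputs a most frequent answer. This takes $\ell T$ public queries, at most $2\ell T$ private queries to $h$, and polynomial time.

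*Soundness.* Consider one run, conditioned on any outcomes of the earlier runs. The number of kept pairs is binomial with mean $pT\ge2m+256$. By Chebyshev's inequality, it is below $m$ with probability at most $4/(pT)\le1/64$.

For $|S|\ge m$, let $0\le E\le I$ be the measurement operator for a wrong answer from the solver. Since $P_S$ projects onto perfect copies, $P_SEP_S\le I/64$. For every vector $v$ we have $\|\sqrt E\,v\|^2\le2\|\sqrt E\,P_Sv\|^2+2\|\sqrt E\,(I-P_S)v\|^2$, and hence

$$E\le\tfrac{2}{64}I+2(I-P_S).$$

Taking the trace against $\rho_S$, summing over $S$, and using Lemma 2, we obtain

$$\Pr[\text{the run passes and its answer is wrong}]\le\frac1{64}+\frac2{64}+\frac4{511}\le\frac1{16}.$$

If the learner accepts with a wrong answer, then at least $\ell/2$ runs passed with wrong answers. For a fixed set of $\lceil\ell/2\rceil$ runs, the conditional bound shows that this has probability at most $16^{-\ell/2}$. There are at most $2^\ell$ such sets, so the total probability is at most $2^{-\ell}$.

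*Completeness.* Without an adversary no test fails, so the learner always accepts. By soundness, its answer is wrong with probability at most $2^{-\ell}$.

*Covertness.* The first claim is part of Lemma 3(a). For the second, condition on everything before a given round. By Lemmas 1 and 3(a), that round contains a failed test with probability at least $(1-p)\lambda/8\ge\lambda/9$. The learner therefore accepts with probability at most $(1-\lambda/9)^{\ell T}\le e^{-\ell}\le2^{-\ell}$. ∎

The same learners also handle weak measurements and the unidirectional adversaries of [4].

**Corollary 1:** *The learners of Theorem 1 have the following further properties.*

- *Suppose that in every round, given its past, a classical-memory adversary has views at distance at least $\sqrt\lambda$ under some two functions. Then the learner aborts with probability at least $1-2^{-\ell}$.*
- *An adversary that acts only on the oracle's responses, even with unlimited quantum memory, learns nothing about $h$.*

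*Proof.* For the first claim, use Lemma 3(b) in the covertness argument. For the second, note that the learner always sends $\ell T$ halves of fresh maximally entangled pairs and announces nothing. Once the learner's registers are traced out, the adversary receives $\ell T$ independent copies of $U_h(I/d)U_h=I/d$. ∎

**Outlook.** Our test uses $\mathcal O(k)$ CNOT gates, whereas shadow overlap estimation needs only single-qubit measurements. This costs little here, since the learner already entangles its queries with a private register. Like Theorem 2 of [4], our covertness guarantee detects persistent eavesdropping and does not exclude an adversary that measures in only a few rounds. Lemmas 1 and 2 place no restriction on the adversary, so an extension to the bounded or noisy storage models proposed in [4] would need only a suitable replacement for Lemma 3.

## References

[1] S. Aaronson and A. Ambainis. "Forrelation: A problem that optimally separates quantum from classical computing". In: *STOC* (2015), pp. 307–316.

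[2] D. R. Simon. "On the power of quantum computation". In: *SIAM Journal on Computing* 26.5 (1997), pp. 1474–1483.

[3] R. Canetti and A. Karchmer. "Covert Learning: How to Learn with an Untrusted Intermediary". In: *TCC* (2021), pp. 1–31.

[4] A. Anand, M. C. Caro, A. Karchmer, and S. Mutreja. *Covert Quantum Learning: Privately and Verifiably Learning from Quantum Data*. Extended abstract; full version arXiv:2510.07193 (2025).

[5] H.-Y. Huang, J. Preskill, and M. Soleimanifar. "Certifying almost all quantum states with few single-qubit measurements". In: *Nature Physics* (2025).

[6] O. Fawzi, R. Kueng, D. Markham, and A. Oufkir. "Learning properties of quantum states without the IID assumption". In: *Nature Communications* 15 (2024), p. 9677.

[7] C. A. Fuchs and J. van de Graaf. "Cryptographic distinguishability measures for quantum-mechanical states". In: *IEEE Transactions on Information Theory* 45.4 (1999), pp. 1216–1227.

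[8] S. Pallister, N. Linden, and A. Montanaro. "Optimal verification of entangled states with local measurements". In: *Physical Review Letters* 120 (2018), p. 170502.

[9] Y. Takeuchi and T. Morimae. "Verification of Many-Qubit States". In: *Physical Review X* 8 (2018), p. 021060.

[10] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. "Exponential separation of quantum and classical one-way communication complexity". In: *STOC* (2004), pp. 128–137.

[11] Y. Zhang, A. Seshadri, and E. Knill. *An efficient method for spot-checking quantum properties with sequential trials*. 2026. arXiv:2602.08114.

[12] M. Navarro and L. Zambrano. *Certifying quantum states without independence assumptions*. 2026. arXiv:2606.31913.

[13] S. Ducharme. *Interactive proofs with efficient quantum prover for oracle problems*. 2026. arXiv:2612.18407.

[14] H. Zhu and M. Hayashi. "Efficient Verification of Pure Quantum States in the Adversarial Scenario". In: *Physical Review Letters* 123 (2019), p. 260504.
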